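# Matching Converse Bounds on List-Decodable Unequal Error Protection Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study binary unequal error protection (UEP) codes in which an important message is list decodable from a fraction $q<1/2$ of adversarial errors, and both messages are list decodable from a fraction $p<q$. For every $q$, all sufficiently small $p$, and all rates $R_B\ge h(2h(p))$ of the ordinary message, we prove that the largest rate of the important message is $1-h(\min\{\beta+q,1/2\})$, where $h(\beta)=R_B+h(p)$. The converse is an isoperimetric inequality for codes: in this range, a code packed in a Hamming ball has the smallest neighborhood, up to a subexponential factor, among list-decodable codes of its rate. For all $p<q$, we also show that UEP gains nothing over equal protection when $R_B$ is below an explicit threshold. For fixed $p$, we determine the rate region to first order as $q\to1/2$.

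## I. Introduction

### A. Unequal Error Protection

One block often carries two kinds of data, such as a header and a payload, and the first must survive more errors than the second. Time-sharing (TS) gives each kind its own coordinates. Equal error protection (EEP) raises both to the stronger requirement. A UEP code encodes them jointly, and the basic question is how much this can gain.

The subject began with linear codes [1], [2], and nonlinear codes are sometimes better [3]. For independent errors, the rate region is that of the binary symmetric broadcast channel [4], [5], and error exponents were studied in [6]. For worst-case errors, Bassalygo *et al.* [7] gave inner and outer bounds for two message sets, and further converse bounds appear in [8], [9].

Recently, Yao *et al.* [10] generalized the Gilbert–Varshamov (GV) bound to UEP codes and gave conditions under which it exceeds the GV bound for TS. Their construction groups the codewords that share an important message into a *cloud*. Its rate depends on the volume of the union of the large balls centered on a cloud. They consider clouds inside cubes and inside balls, and estimate this volume in the second case by an *enlargement bound*. This leaves the question of how small the volume can be.

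With minimum distance constraints, the full rate region contains the unsolved problem of the best rate of a binary code. With list decoding, the one-level capacity is known to be $1-h(p)$ [11], so an exact two-level answer is possible in principle. Let $h(\beta)=R_B+h(p)$. Clouds inside balls achieve $R_A=1-h(\beta+q)$, while sphere packing and Harper's theorem [12] give $R_A\le 1-h(\beta+q-p)$, with arguments of $h$ truncated at $1/2$. We know of no earlier converse that closes this gap for $p>0$.

In this paper, we prove three converses that match constructions.

1. Under an explicit condition, the capacity is $1-h(\min\{\beta+q,1/2\})$ and the enlargement bound has the optimal exponent (Theorem 3.1). The condition holds for every $q$, all small $p$, and all $R_B\ge h(2h(p))$.
2. For all $p<q$ and $R_B\le\frac pq\,(h(q*q)-h(q))$, EEP is optimal (Theorem 3.2).
3. For fixed $p$ and $q\to1/2$, EEP and clouds inside cubes attain the whole region to first order (Theorem 3.3).

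We do not determine the capacity at the remaining parameters, or the minimum distance region.

The proofs corrupt a random codeword one coordinate at a time, adapting to the posterior. This sequential construction is in the spirit of Marton's coupling [13]. We build one corruption that tests list decodability and another that fills the neighborhood, and compare both with a fixed binary symmetric channel (BSC). The comparison uses the less-noisy order [14] and the telescoping idea of [15]. Other links between list decoding and the BSC are given in [16], [17].

Throughout, logarithms are binary, $h$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. The Hamming ball is $\mathsf B(x,r)$, its volume is $V(n,r)$, and $N_r(D)=\bigcup_{x\in D}\mathsf B(x,r)$. We use $V(n,tn)=2^{nh(t)+o(n)}$ for $t\le1/2$. We also write
$$\Lambda(t)=1-h\Big(\frac{1-t}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .$$

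Section II gives the definitions and Section III the main theorems. Section IV compares UEP with TS and treats minimum distance. Section V gives a numerical example, and Section VI concludes.

## II. Preliminaries

Fix $0<p<q<1/2$.

**Definition 2.1.** Let $|\mathcal A|=A$ and $|\mathcal B|=B$. A map $C:\mathcal A\times\mathcal B\to\mathbb F_2^n$ is a *list UEP code* with radii $(p,q)$ and list size $L$ if, for every $y\in\mathbb F_2^n$,

1. at most $L$ messages $a$ satisfy $d_H(C(a,b),y)\le qn$ for some $b$;
2. at most $L$ pairs $(a,b)$ satisfy $d_H(C(a,b),y)\le pn$.

A pair $(R_A,R_B)$ is *achievable* if there are such codes with $n\to\infty$, $\log L=o(n)$, $\log A\ge nR_A-o(n)$ and $\log B\ge nR_B-o(n)$. For $0\le R_B\le1-h(p)$, the *capacity* $R_A^*(R_B)$ is the supremum of the achievable $R_A$.

**Definition 2.2.** A sequence of sets $D\subset\mathbb F_2^n$, $n\to\infty$, is an *$(R,p)$-family* if $|D|\ge2^{nR-o(n)}$ and $\max_y|D\cap\mathsf B(y,pn)|=2^{o(n)}$.

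The first two lemmas are standard random coding and counting arguments.

**Lemma 2.1.** Let $\Omega$ be finite, and let $\Omega_y\subset\Omega$ satisfy $|\Omega_y|\le\gamma|\Omega|$ for all $y\in\mathbb F_2^n$. For every integer $L\ge1$, there is a sequence of $\lfloor2^{-2n/L}/\gamma\rfloor$ elements of $\Omega$ with fewer than $L$ terms in each $\Omega_y$.

**Proof:** Choose the terms independently and uniformly. The failure probability is at most $2^n(2^{-2n/L})^L<1$. ∎

Take $L=\lceil\sqrt n\rceil$. It follows that a set $E$ contains an $(R,p)$-family whenever every ball of radius $pn$ covers at most a fraction $2^{-nR+o(n)}$ of $E$.

**Lemma 2.2.** If every $(R_B,p)$-family has $|N_{qn}(D)|\ge2^{nv-o(n)}$, then $R_A^*(R_B)\le1-v$. If some $(R_B,p)$-family has $|N_{qn}(D)|\le2^{nv+o(n)}$, then $R_A^*(R_B)\ge1-v$.

**Proof:** Each cloud $C(a,\mathcal B)$ has at least $B/L$ distinct points, and at most $L$ of them lie in any ball of radius $pn$. Every word lies in at most $L$ of the sets $N_{qn}(C(a,\mathcal B))$, so the smallest of these sets has size at most $L2^n/A$. This proves the first claim.

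For the second, apply Lemma 2.1 with $\Omega=\mathbb F_2^n$, $\Omega_y=y+N_{qn}(D)$ and $L=\lceil\sqrt n\rceil$. This gives $2^{n(1-v)-o(n)}$ shifts $t_a$. Set $C(a,x)=t_a+x$ for $x\in D$. Condition 1 holds by the choice of shifts. Since $p<q$, a ball of radius $pn$ meets at most $L$ clouds, each in $2^{o(n)}$ points. ∎

**Lemma 2.3 (Mrs. Gerber's lemma [5]).** For $0\le\nu<1/2$, the function $t\mapsto h(h^{-1}(t)*\nu)$ is increasing and convex on $[0,1]$, where $h^{-1}$ takes values in $[0,1/2]$.

## III. Main Results

Section III-A states the capacity theorem for clouds inside balls. Section III-B develops the sequential method, and Section III-C proves the theorem. Section III-D treats low rates and large $q$.

### A. Optimality of the Enlargement Bound

Fix any $\nu\in(0,1/2)$ such that
$$2^{h(\nu)}\le1+q,\qquad(1-2\nu)^{-2}\le1+q. \tag{1}$$
For $0\le u\le1/2$ and $0<\beta<1/2$, define
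$$k(u)=h(u*\nu),\qquad g(u)=\frac{u\nu}{(u+\nu)\ln2},$$
$$s_\beta(u)=h(\beta)+\frac{h'(\beta)}{k'(\beta)}\big(k(u)-k(\beta)\big)-h(u),$$
$$\Gamma(\beta)=\min_{0\le u\le1/2}\big(s_\beta(u)+g(u)\big).$$

**Lemma 3.1.** The function $s_\beta$ is nonnegative, and it is nonincreasing on $[0,\beta]$. The function $\Gamma$ is nondecreasing and satisfies $\Gamma(\beta)<h(\beta)$. Moreover, $\Gamma(\beta)\ge\beta/2$ for all sufficiently small $\beta$.

The proof is in Appendix A.

**Theorem 3.1.** Suppose that $0<\beta_0<1/2-q$ and $h(p)\le\Gamma(\beta_0)$. Let $\beta\in[\beta_0,1/2]$ and $R_B=h(\beta)-h(p)$. Then every $(R_B,p)$-family satisfies
$$|N_{qn}(D)|\ge2^{\,nh(\min\{\beta+q,\,1/2\})-o(n)}, \tag{2}$$
and
$$R_A^*(R_B)=1-h(\min\{\beta+q,1/2\}). \tag{3}$$

Taking $\beta_0=2h(p)$ and using Lemma 3.1 gives the following.

**Corollary 3.1.** For every $q\in(0,1/2)$ there is $p_0>0$ such that (2) and (3) hold for all $0<p\le p_0$ and all $R_B\in[h(2h(p)),\,1-h(p)]$.

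**Remark 3.1.** With $p=d_B/n$ and $q=d_A/n$, the right side of (2) has the exponent of the enlargement bound of [10]. Thus, in the range of Theorem 3.1, no cloud that is list decodable at radius $d_B$ improves that exponent. Harper's theorem alone, applied to $N_{pn}(D)$, gives (2) with $q-p$ in place of $q$.

### B. Sequential Corruption

A *rule* is a family of channels $W_u$ from $\{0,1\}$ to $\{0,1\}$, indexed by $u\in[0,1]$, such that
$$\Delta(u):=W_u(1|1)-W_u(1|0)$$
is bounded below by a positive constant. A rule specified for $u\le1/2$ is extended to $u>1/2$ by complementing the input and output of $W_{1-u}$.

Let $X$ be uniform on $D$. For $i=1,\dots,n$, put
$$U_i=\mathbb P(X_i=1\mid O_1^{i-1}),$$
and draw $O_i$ from $W_{U_i}(\cdot|X_i)$ using fresh randomness.

For a single use of $W_u$ with a Bernoulli$(u)$ input, let $\mathsf H(u)$ be the output entropy, $\mathsf I(u)$ the mutual information, and $\mathsf d(u)$ the probability that the output differs from the input. For an estimator $\varphi(u,o)\in\{0,1\}$ of the input, let $\delta(u)$ be its error probability.

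**Lemma 3.2.** For a fixed rule, the following differences have second moment $O(n)$, uniformly in $D$ and $\varphi$:
$$-\log P(O)-\sum_i\mathsf H(U_i),\qquad \log\frac{P(O|X)}{P(O)}-\sum_i\mathsf I(U_i),$$
$$\sum_i\mathbf 1\{X_i\ne\varphi(U_i,O_i)\}-\sum_i\delta(U_i).$$

The proof is in Appendix B. The choice $\varphi(u,o)=o$ gives $\delta=\mathsf d$.

**Lemma 3.3.** Fix a rule and a sequence of sets $D$.

(a) Suppose that, for every $\varepsilon>0$, the event
$$\sum_i\mathsf d(U_i)\le(q+\varepsilon)n,\qquad\sum_i\mathsf H(U_i)\ge(v-\varepsilon)n$$
has probability bounded away from zero for large $n$. Then $|N_{qn}(D)|\ge2^{nv-o(n)}$.

(b) If $D$ is an $(R,p)$-family, then for every estimator and every $\varepsilon>0$,
$$\mathbb P\Big(\sum_i\delta(U_i)\le pn,\ \ \sum_i\mathsf I(U_i)\le(R-\varepsilon)n\Big)\to0 .$$

**Proof:** (a) By Lemma 3.2, with probability bounded away from zero we have both $O\in N_{(q+2\varepsilon)n}(D)$ and $P(O)\le2^{-n(v-2\varepsilon)}$. Hence this neighborhood has at least $2^{n(v-2\varepsilon)-O(1)}$ points. It also has at most $|N_{qn}(D)|\,V(n,\lceil2\varepsilon n\rceil)$ points. Let $\varepsilon\to0$.

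(b) Put $\hat X_i=\varphi(U_i,O_i)$, so that $\hat X$ is a function of $O$. By Lemma 3.2, outside a set of vanishing probability the event in (b) implies
$$d_H(X,\hat X)\le pn+n^{2/3},\qquad P(X|O)=\frac{P(O|X)}{|D|P(O)}\le2^{-\varepsilon n/2}.$$
A ball of radius $pn+n^{2/3}$ is covered by $2^{o(n)}$ balls of radius $pn$, so it contains $2^{o(n)}$ points of $D$. Given $O$, the two inequalities therefore hold with probability at most $2^{o(n)-\varepsilon n/2}$. ∎

Different rules produce different posteriors $U_i$. To compare them, let $Wv$ denote the output law of $W$ for a Bernoulli$(v)$ input. For $0<u<1$, write $W\succeq_uW'$ if
$$\mathrm{KL}(Wv\|Wu)\ge\mathrm{KL}(W'v\|W'u)\quad\text{for all }v\in[0,1].$$
Let $M$ be the output of $\mathrm{BSC}(\nu)$ with input $X$, with noise independent of $(X,O)$. We extend $k$ to $[0,1]$ by the same formula, so $k(1-u)=k(u)$.

**Proposition 3.1.** If $W_u\succeq_u\mathrm{BSC}(\nu)$ for all $u\in(0,1)$, then
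$$\sum_i\mathbb E\,k(U_i)\le H(M).$$
If $\mathrm{BSC}(\nu)\succeq_uW_u$ for all $u\in(0,1)$, then the reverse inequality holds.

**Proof:** Let $T_i=H(M_{i+1}^n\mid O_1^i)$, so that $T_0=H(M)$ and $T_n=0$. Put $F=M_{i+1}^n$. Since $H(M_i\mid O_1^{i-1})=\mathbb E\,k(U_i)$, the chain rule gives
$$T_{i-1}-T_i=\mathbb E\,k(U_i)+I(F;O_i\mid O_1^{i-1})-I(F;M_i\mid O_1^{i-1}).$$
Condition on $O_1^{i-1}$, and put $u=U_i$ and $v=\mathbb P(X_i=1\mid F,O_1^{i-1})$. Each of $O_i$ and $M_i$ is then independent of $F$ given $X_i$. The two mutual informations are the averages of $\mathrm{KL}(Wv\|Wu)$ for $W=W_u$ and $W=\mathrm{BSC}(\nu)$, respectively. Both vanish if $u\in\{0,1\}$. The hypothesis fixes the sign of their difference, and summing over $i$ completes the proof. ∎

For binary outputs, the order can be checked at the endpoints. Define
$$Q_W(v)=\frac{w(1-w)}{\Delta^2},\qquad \Delta=W(1|1)-W(1|0),\qquad w=W(1|0)+\Delta v.$$

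**Lemma 3.4.** Let $W,W'$ be binary channels with $\Delta>0$, let $0<u<1$, and put $f(v)=\mathrm{KL}(Wv\|Wu)-\mathrm{KL}(W'v\|W'u)$. Suppose that $f(1)\ge0$, and that either $f(0)\ge0$ or $Q_W(0)\le Q_{W'}(0)$. Then $W\succeq_uW'$.

**Proof:** We have $f(u)=f'(u)=0$ and $f''\ln2=1/Q_W-1/Q_{W'}$ on $(0,1)$. Both $Q_W$ and $Q_{W'}$ are quadratics with leading coefficient $-1$. Thus $f''$ has the sign of the affine function $\sigma=Q_{W'}-Q_W$.

Suppose $\sigma(0)\ge0$. Choose $c\in[0,1]$ with $\sigma\ge0$ on $[0,c]$ and $\sigma<0$ on $(c,1]$. If $c\le u$, strict concavity gives $f(1)<0$, a contradiction. So $c>u$, and convexity gives $f\ge0$ on $[0,c]$. On $[c,1]$, the function $f$ is concave with nonnegative endpoint values.

Suppose $\sigma(0)<0$, so that $f(0)\ge0$ by hypothesis. Then $\sigma(1)\ge0$, since otherwise $f$ is strictly concave and $f(1)<0$. Apply the previous argument to $v\mapsto f(1-v)$. ∎

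### C. Proof of the Capacity Theorem

For a set of rate $R$, Mrs. Gerber's lemma bounds $H(M)$ in terms of $h^{-1}(R)$. The next proposition shows that list decodability allows $R$ to be replaced by $R+h(p)$.

**Proposition 3.2.** Let $0<\beta<1/2$, $h(p)\le\Gamma(\beta)$ and $R=h(\beta)-h(p)$. If $X$ is uniform on an $(R,p)$-family, then
$$H(M)\ge nk(\beta)-o(n).$$

**Proof:** For $u\le1/2$, define $\theta=\theta(u)\le p$ by
$$h(\theta)=\min\{h(p),g(u)\}.$$
Since $2\theta\le h(\theta)\le u/\ln2$, we have $\theta\le3u/4$.

Let $W_u$ be the rate-distortion test channel. Its output is Bernoulli$(z)$ with $z=(u-\theta)/(1-2\theta)$, and its input is the output plus independent Bernoulli$(\theta)$ noise. For $u=0$, use the identity channel. For $u>0$,
$$\Delta(u)=1-\frac{\theta z}{1-u}-\frac{\theta(1-z)}u\ge1-\frac\theta u\ge\frac14 ,$$
so this is a rule. It has $\mathsf d(u)=\theta\le p$ and $\mathsf I(u)=h(u)-h(\theta)$.

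We claim that $W_u\succeq_u\mathrm{BSC}(\nu)$. Consider a channel $W$ with Bernoulli$(u)$ input $\xi$ and output $\omega$. For $x\in\{0,1\}$, put
$$H_x(W)=-\mathbb E\big[\mathbf 1\{\xi=x\}\log P(x|\omega)\big].$$
Bayes' rule gives
$$\mathrm{KL}(Wx\|Wu)=-\log\mathbb P(\xi=x)-\frac{H_x(W)}{\mathbb P(\xi=x)}.$$
By Lemma 3.4, it suffices to prove $H_x(W_u)\le H_x(\mathrm{BSC}(\nu))$ for $x=0,1$.

On one side, $H_x(W_u)\le H_0(W_u)+H_1(W_u)=h(\theta)\le g(u)$. On the other side, $-\ln t\ge1-t$ gives
$$H_x(\mathrm{BSC}(\nu))\ln2\ge\mathbb E[P(0|\omega)P(1|\omega)]=\Big(\frac1{u(1-u)}+\frac1{\nu(1-\nu)}-4\Big)^{-1}\ge\frac{u\nu}{u+\nu}.$$
This proves the claim.

Since $s_\beta\ge0$ and $s_\beta+g\ge h(p)$, we have $s_\beta(u)+h(\theta(u))\ge h(p)$. With $\lambda=h'(\beta)/k'(\beta)>0$, this reads
$$\mathsf I(u)\le R+\lambda\big(k(u)-k(\beta)\big). \tag{4}$$
Because $\mathsf d\le p$ always, Lemma 3.3(b) gives $\sum_i\mathbb E\,\mathsf I(U_i)\ge nR-o(n)$. By (4) and Proposition 3.1,
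$$nk(\beta)-o(n)\le\sum_i\mathbb E\,k(U_i)\le H(M). \qquad ∎$$

Next we prove a version of Harper's inequality that needs only the entropy after the BSC.

**Proposition 3.3.** Assume (1) and $0<\beta<1/2-q$. If $X$ is uniform on $D$ and $H(M)\ge nk(\beta)-o(n)$, then
$$|N_{qn}(D)|\ge2^{nh(\beta+q)-o(n)}.$$

**Proof:** Put $\tau=q/(1-2\beta)$. Then $\tau<1/2$ and $\beta*\tau=\beta+q$. Also $\nu\le q/4<\tau$ by (1).

*1) The rule.* For $u\le1/2$, let
$$m=1-2u,\qquad d=\max\{\tau m,\,q/2\},\qquad y=\min\{u+d,\,1/2\}.$$
Define $W_u$ by giving the input-output pair $(0,1)$ probability $(d+y-u)/2$, and the pair $(1,0)$ probability $(d-y+u)/2$. Then $\mathsf d(u)=d$ and $\mathsf H(u)=h(y)$. Put $a=W_u(1|0)$ and $\gamma=W_u(0|1)$.

- If $u+d\le1/2$, then $a=d/(1-u)\in[q/2,1/2]$ and $\gamma=0$. We take $\gamma=0$ also at $u=0$.
- If $u+d>1/2$, then $d=q/2$, because $u+\tau m\le1/2$. With $x=1/2-u<d$, we have $a=\frac{d+x}{1+2x}\in[q/2,1/3]$ and $\gamma=\frac{d-x}{1-2x}\le1/4$.

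In both cases $\Delta(u)=1-a-\gamma\ge5/12$.

*2) The order.* We check $\mathrm{BSC}(\nu)\succeq_uW_u$ using Lemma 3.4. By (1) and $\Delta\le1-a$,
$$Q_{\mathrm{BSC}(\nu)}(0)=\frac{(1-2\nu)^{-2}-1}4\le\frac q4\le\frac a{1-a}\le Q_{W_u}(0).$$
At $v=1$, the divergence for the BSC is $-\log E$, where
$$E=2^{h(\nu)}w^{1-\nu}(1-w)^\nu,\qquad w=u*\nu .$$
The weighted arithmetic-geometric mean inequality and (1) give
$$E\le(1+q)\,\frac{1-m(1-2\nu)^2}2\le\frac{1+q-m}2=u+\frac q2\le u+d.$$
It remains to show that the divergence for $W_u$ at $v=1$ is at most $-\log(u+d)$. In the first case of step 1, it equals $-\log(u+d)$.

In the second case, it equals $1-h(\gamma)$. The same mean inequality gives
$$2^{-h(\gamma)}\le\gamma^2+(1-\gamma)^2\le\frac1{1+2\gamma}\qquad(\gamma\le1/2).$$
Since $\gamma\ge d-x$, we obtain $2^{h(\gamma)-1}\ge1/2+d-x=u+d$, as required.

*3) Two affine bounds.* We claim that there are constants $c_1,c_2\ge0$ such that, for all $u$,
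$$\mathsf d(u)\le q-c_1\big(k(u)-k(\beta)\big),\qquad \mathsf H(u)\ge h(\beta+q)+c_2\big(k(u)-k(\beta)\big). \tag{5}$$

Write $K(m)=1-k(u)=\Lambda((1-2\nu)m)$ and $m_\beta=1-2\beta$, and set $c_1=\tau/K'(m_\beta)$. The right side of the first inequality is then $q+c_1(K(m)-K(m_\beta))$. It is at least $\tau m$ by convexity of $K$. It is at least $q/2$ because $K(m)\ge0$ and, by the series for $\Lambda$, $K(m_\beta)\le m_\beta K'(m_\beta)/2$.

For the second inequality, $y\ge u*\tau$ gives $\mathsf H(u)\ge h(u*\tau)$. Since $\nu\le\tau$, Lemma 2.3 shows that $h(u*\tau)$ is an increasing convex function of $k(u)$. Take its tangent at $u=\beta$.

*4) The volume.* Let $\bar k=n^{-1}\sum_ik(U_i)$. Proposition 3.1 gives $\mathbb E\,\bar k\ge k(\beta)-o(1)$. Since $\bar k\le1$, for every $\varepsilon>0$ we have
$$\mathbb P\big(\bar k\ge k(\beta)-\varepsilon\big)\ge\frac{\varepsilon-o(1)}{1+\varepsilon}.$$
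On this event, (5) gives
$$\sum_i\mathsf d(U_i)\le n(q+c_1\varepsilon),\qquad\sum_i\mathsf H(U_i)\ge n\big(h(\beta+q)-c_2\varepsilon\big).$$
Lemma 3.3(a) completes the proof. ∎

**Proof of Theorem 3.1:** For $\beta<1/2-q$, Lemma 3.1 gives $h(p)\le\Gamma(\beta)$. Propositions 3.2 and 3.3 then give (2). For larger $\beta$, regard $D$ as a family of smaller rate and let the corresponding parameter increase to $1/2-q$.

By Lemma 2.1, the ball $\mathsf B(0,\beta n)$ contains an $(R_B,p)$-family. Its neighborhood lies in $\mathsf B(0,(\beta+q)n)$. Lemma 2.2 now gives (3). ∎

### D. Low Rates and Large Radii

We first compute the rate of clouds inside cubes.

**Proposition 3.4.** Let $p/q\le\alpha\le1-2(q-p)$, $\theta=p/\alpha$ and $y=(q-p)/(1-\alpha)$. Then the following pair is achievable:
$$R_B=\alpha(1-h(\theta)),\qquad R_A=(1-\alpha)(1-h(y)).$$

**Proof:** We have $\theta\le q\le y\le1/2$. By Lemma 2.1, a subcube of dimension $\lfloor\alpha n\rfloor$ contains an $(R_B,p)$-family $D$ with $|D|\le2^{nR_B}$.

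Count the words of $N_{qn}(D)$ according to the number $tn$ of errors in the free coordinates of the subcube. Those with $t\ge p$ number at most $2^{n(\alpha+(1-\alpha)h(y))+o(n)}$. For each $t<p$, concavity bounds the exponent by
$$R_B+\alpha h(\theta)+(1-\alpha)h(y)-(p-t)\big(h'(\theta)-h'(y)\big)\le\alpha+(1-\alpha)h(y).$$
Apply Lemma 2.2. ∎

**Theorem 3.2.** Let $0<p<q<1/2$. If $R_B\le\frac pq\,(h(q*q)-h(q))$, then
$$R_A^*(R_B)=1-h(q)-R_B. \tag{6}$$
If $\frac pq(1-h(q))<R_B\le1-h(q)$, then $R_A^*(R_B)>1-h(q)-R_B$.

**Proof:** The bound $|N_{qn}(D)|\le|D|V(n,qn)$ shows that the EEP rate in (6) is achievable.

For the converse, take $W_u=\mathrm{BSC}(q)$ for all $u$. Estimate the input by the output if $q<u<1-q$, and by its a priori more likely value otherwise. For $u\le1/2$,
$$\delta(u)=\min\{u,q\},\qquad\mathsf I(u)=h(u*q)-h(q).$$
On this interval $\mathsf I$ is increasing and concave, with $\mathsf I(0)=0$. Hence $\mathsf I(u)\ge\delta(u)\,\mathsf I(q)/q$.

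In particular, $\sum_i\delta(U_i)>pn$ implies $\sum_i\mathsf I(U_i)\ge nR_B$. By Lemma 3.3(b), $\sum_i\mathsf I(U_i)\ge n(R_B-\varepsilon)$ with probability tending to one. Since $\mathsf H=\mathsf I+h(q)$ and $\mathsf d=q$, Lemmas 3.3(a) and 2.2 give (6).

For the last claim, use Proposition 3.4 with $\alpha>p/q$. Then $\theta<y$ and $\alpha\theta+(1-\alpha)y=q$, so strict concavity gives $R_A+R_B>1-h(q)$. As $\alpha$ increases from $p/q$ to $1-2(q-p)$, the rate $R_B$ moves continuously from $\frac pq(1-h(q))$ to a value above $1-h(q)$, since $R_A=0$ at the right end. ∎

**Remark 3.2.** Some restriction on $R_B$ is necessary in Theorem 3.1. At $R_B=0$, formula (3) would give $1-h(\min\{p+q,1/2\})$, whereas the capacity is $1-h(q)$. For small $p$, Corollary 3.1 and Theorem 3.2 together determine $R_A^*$ outside an interval of $R_B$ of length $O(p\log^2(1/p))$.

**Theorem 3.3.** Fix $p\in(0,1/2)$ and $r>0$. Let $q=(1-\varepsilon)/2$ and $R_B=r\varepsilon^2/(2\ln2)$. Then
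$$\lim_{\varepsilon\to0}\frac{2\ln2}{\varepsilon^2}\,R_A^*(R_B)=\begin{cases}1-r,&r\le2p,\\[3pt]\dfrac{(1-\sqrt{2pr})^2}{1-2p},&2p\le r\le\dfrac1{2p},\\[8pt]0,&r\ge\dfrac1{2p}.\end{cases}$$

**Proof:** For $r<2p$ and small $\varepsilon$, Theorem 3.2 applies. The cases $r=2p$ and $r\ge1/(2p)$ follow from the others by monotonicity and the EEP bound. So assume $2p<r<1/(2p)$, and put
$$c=\varepsilon\sqrt{\frac r{2p}},\qquad b_0=\varepsilon\,\frac{1-\sqrt{2pr}}{1-2p}.$$
Then $0<b_0<\varepsilon<c$ and $(1-2p)b_0+2pc=\varepsilon$.

For achievability, take $\alpha=2p/(1-\rho)$ in Proposition 3.4, with $\rho$ determined by $\alpha\Lambda(\rho)=R_B$. Then
$$\rho=c(1+o(1)),\qquad1-2y=\frac{\varepsilon-\alpha\rho}{1-\alpha}=b_0(1+o(1)).$$
Thus $\alpha$ is in the allowed range for small $\varepsilon$, and $R_A$ has the stated asymptotics.

For the converse, let $b=(1+\eta)b_0<c$ with $\eta>0$ fixed. Write bits as signs, and let $m=1-2u$. Use the rule whose output has mean $bm+c(x-m)$ on input $x\in\{\pm1\}$. It has $\Delta=c$, and uniformly in $u$,
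$$1-2\,\mathsf d(u)=b+(c-b)(1-m^2),$$
$$\mathsf H(u)=1-\frac{b^2m^2+O(\varepsilon^4)}{2\ln2},\qquad\mathsf I(u)=\frac{c^2(1-m^2)+O(\varepsilon^4)}{2\ln2}.$$
Estimate the input by its a priori more likely value, so that $\delta(u)\le(1-m^2)/2$.

Let $T=n^{-1}\sum_i(1-(1-2U_i)^2)$. Apply Lemma 3.3(b) with tolerance $\varepsilon^4$. With probability tending to one as $n\to\infty$, either $T>2p$ or $c^2T\ge r\varepsilon^2-O(\varepsilon^4)$. In both cases $T\ge2p-O(\varepsilon^2)$. For small $\varepsilon$, this implies
$$b+(c-b)T\ge\varepsilon+\eta(1-2p)b_0-O(\varepsilon^3)\ge\varepsilon,$$
so $\sum_i\mathsf d(U_i)\le qn$. It also implies
$$\frac1n\sum_i\mathsf H(U_i)\ge1-\frac{(1-2p)b^2+O(\varepsilon^4)}{2\ln2}.$$
Apply Lemmas 3.3(a) and 2.2. Then let $\varepsilon\to0$, and finally $\eta\to0$. ∎

## IV. Comparison between UEP and Time-Sharing

### A. Time-Sharing and Linear Codes

A TS code has the form $C(a,b)=(C_A(a),C_B(b))$, with block lengths $n_A+n_B=n$. The following bound applies to every choice of component codes.

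**Proposition 4.1.** Rates achieved by TS codes, or by codes with an $\mathbb F_2$-linear encoder, satisfy
$$R_A\le(1-R_B)\Big(1-h\Big(\min\Big\{\frac q{1-R_B},\frac12\Big\}\Big)\Big). \tag{7}$$
For every $q$ and $0<R_B<h(1/2-q)$, the capacity strictly exceeds the right side of (7) for all sufficiently small $p$.

**Proof:** For TS we have $n_B\ge nR_B-o(n)$. Condition 1 of Definition 2.1 gives $A\,V(n_A,qn)\le L2^{n_A}$.

For a linear encoder, each cloud is a coset of a subspace of dimension $j\ge nR_B-o(n)$. Errors outside an information set produce distinct words, so $A\,2^jV(n-j,qn)\le L2^n$. Since $2^\ell/V(\ell,qn)$ is nondecreasing in $\ell$, both cases give (7).

By Corollary 3.1, the capacity tends to $1-h(h^{-1}(R_B)+q)>0$ as $p\to0$. This settles the second claim if $q\ge(1-R_B)/2$. Otherwise, for $0\le t\le q$ put
$$y=\frac t{1-R_B},\qquad z(t)=h^{-1}\big(R_B+(1-R_B)h(y)\big).$$
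Then $y<z(t)<1/2$, so $z'(t)=h'(y)/h'(z(t))>1$ for $t>0$. Hence $z(q)>h^{-1}(R_B)+q$. The right side of (7) is $1-h(z(q))$, which proves the claim. ∎

### B. Minimum Distance Constraints

Let $0<\delta_B<\delta_A<1/2$. Let $R_A^{\rm dist}(R_B)$ be the best rate of the important message when all codewords are at distance at least $\delta_Bn$ and different clouds are at distance at least $\delta_An$. Write $R^*_{A;p,q}$ to display the radii, and let $J(\delta)=(1-\sqrt{1-2\delta})/2$. Two standard arguments connect the two problems.

**Proposition 4.2.** Let $R_B\le1-h(\delta_B)$, and let $0<p<q$ satisfy $p<J(\delta_B)$ and $q<J(\delta_A)$. Then
$$R^*_{A;\delta_B,\delta_A}(R_B)\le R_A^{\rm dist}(R_B)\le R^*_{A;p,q}(R_B).$$

**Proof:** By the Johnson bound [18], a ball of radius $\rho n$, with $\rho<J(\delta)$ fixed, contains $O(1)$ words at pairwise distance at least $\delta n$. Apply this to the whole code at radius $pn$. Apply it also to one word from each cloud that meets a given ball of radius $qn$. This proves the upper bound.

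For the lower bound, take a list UEP code with radii $(\delta_B,\delta_A)$. Keep each cloud independently with probability $1/(2L)$. Delete every codeword within distance $\delta_An$ of another kept cloud. Each pair $(a,b)$ survives with probability at least $1/(4L)$. So for some outcome, at least $A/(8L)$ clouds retain at least $B/(8L)$ codewords each. Greedy selection within each cloud ensures distance $\delta_Bn$ and loses at most another factor $L$. ∎

The list-decoding capacity thus supplies both a GV-type bound and an Elias-type bound for the codes of [10]. Whenever Theorem 3.1 applies at the smaller radii $(p,q)$, formula (3) is an explicit converse for these codes. We do not compare it numerically with the bounds of [7], [9].

## V. Numerical Results

We verify the hypothesis of Theorem 3.1 for the parameters of the first example in [10], read as decoding radii. Take $p=0.001$, $0.051\le q<0.31$, $\nu=0.0086$ and $\beta_0=0.19$. Condition (1) holds because $2^{h(\nu)}<1.0508$ and $(1-2\nu)^{-2}<1.036$. Direct evaluation gives the following lower bounds.

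| $u$ | $0.012$ | $0.05$ | $0.1$ |
|---|---|---|---|
| $s_{\beta_0}(u)$ | 0.01480 | 0.00438 | 0.00105 |
| $g(u)$ | 0.00722 | 0.01058 | 0.01142 |

Split $[0,1/2]$ at these three points. On each of the first three intervals, bound $s_{\beta_0}$ by its value at the right endpoint and $g$ by its value at the left endpoint. On the last interval, use $s_{\beta_0}\ge0$. This gives $\Gamma(0.19)\ge0.01142>h(0.001)$, so (3) holds for all $R_B\in[0.691,\,1-h(p)]$.

Table I lists the resulting rates. The numerical gap to the Harper converse is small, as expected for small $p$. The gain over TS and linear codes is large.

**Table I. Rates $R_A$ for $p=0.001$ and $q=0.051$**

| $R_B$ | EEP | Upper bound (7) for TS and linear codes | Capacity (3) | Harper converse |
|---|---|---|---|---|
| 0.7 | 0.0094 | 0.1027 | 0.1954 | 0.1971 |
| 0.8 | infeasible | 0.0362 | 0.1174 | 0.1186 |
| 0.9 | infeasible | 0 | 0.0437 | 0.0444 |

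## VI. Conclusion

We reduced the list-decoding capacity of two-level binary UEP codes to the smallest neighborhood volume of a cloud and solved this problem in three regimes. Balls are optimal when the weaker radius is small and the ordinary rate is not too low. EEP is optimal at low ordinary rates. Together with EEP, cubes are optimal to first order when the stronger radius approaches $1/2$. The transition between these regimes remains open, as does the case of more than two levels.

## Appendix

### A. Proof of Lemma 3.1

By Lemma 2.3, $h=\psi\circ k$ on $[0,1/2]$ for an increasing concave function $\psi$. The quantity $s_\beta(u)$ is the gap at $k(u)$ between $\psi$ and its tangent at $k(\beta)$. It is therefore nonnegative and nonincreasing in $u\le\beta$. For fixed $u$, it is nondecreasing in $\beta\ge u$.

The function $g$ is increasing, and $\Gamma(\beta)\le g(\beta)<2\beta\le h(\beta)$. Let $\beta<\beta'$. For $u\le\beta$ we have $s_{\beta'}(u)\ge s_\beta(u)$. For $u>\beta$ we have $s_{\beta'}(u)+g(u)\ge g(\beta)\ge\Gamma(\beta)$. Hence $\Gamma(\beta')\ge\Gamma(\beta)$.

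Now let $\beta\to0$. The function $k$ is smooth near zero, with $k'(0)>0$. Uniformly for $u\le\beta$,
$$s_\beta(u)=h(\beta)+h'(\beta)(u-\beta)-h(u)+o(\beta)=\frac{u\ln(u/\beta)+\beta-u}{\ln2}+o(\beta),$$
and $g(u)=u/\ln2+o(\beta)$. Since $u\ln(u/\beta)\ge-\beta/e$, their sum is at least $(1-1/e-o(1))\beta/\ln2$. For $u\ge\beta$, use $g(u)\ge g(\beta)=(1-o(1))\beta/\ln2$. Both bounds exceed $\beta/2$ for small $\beta$. ∎

### B. Proof of Lemma 3.2

The self-information of a binary random variable has second moment bounded by an absolute constant. The first difference in the lemma is therefore a martingale for the filtration $\sigma(O_1^i)$, with increments of bounded second moment.

For the other two, let $f(u,x,o)$ be either $-\log W_u(o|x)$ or $\mathbf 1\{x\ne\varphi(u,o)\}$. Put
$$\bar f(u,x)=\sum_oW_u(o|x)f(u,x,o),\qquad \tilde f(u)=(1-u)\bar f(u,0)+u\bar f(u,1).$$
Let $b_i=\bar f(U_i,1)-\bar f(U_i,0)$. This is a function of $O_1^{i-1}$, and $|b_i|\le1$. We have
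$$f(U_i,X_i,O_i)-\tilde f(U_i)=\big[f(U_i,X_i,O_i)-\bar f(U_i,X_i)\big]+b_i(X_i-U_i)$$
and
$$\Delta(U_i)(X_i-U_i)=\big[O_i-\mathbb E(O_i\mid O_1^{i-1})\big]-\big[O_i-\mathbb E(O_i\mid X,O_1^{i-1})\big].$$

Substitute the second identity into the first and sum over $i$. The result is a sum of three martingales. One uses the filtration $\sigma(O_1^i)$, and the other two use $\sigma(X,O_1^i)$. Their increments have bounded second moments because $\Delta$ is bounded below. The sum therefore has second moment $O(n)$.

For the indicator, $\tilde f=\delta$, which proves the third claim. For the logarithm, $\tilde f=\mathsf H-\mathsf I$ and $\sum_if(U_i,X_i,O_i)=-\log P(O|X)$. Combining this with the first claim proves the second. ∎
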